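\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title{A One-Spike Market in Which High Memory\\ Feeds Off Low Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We give a short proof of the main theorem of Hasanhodzic, Lo, and Viola on markets evolved by memory-bounded strategies. The theorem says that, in their model, for all $m<m'$ there is a market on which an optimal memory-$m$ strategy creates new profit for memory $m'$. Memory $m$ cannot collect as much, and an optimal memory-$m'$ strategy would not have left as much behind. The original proof uses a random market built from several parities. Ours uses $m+m'$ zero returns followed by a single return of $2$, and amounts to counting nonzero entries.
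\end{abstract}

\section{Introduction}

In the classical account of market efficiency, due to Samuelson (1965) and Fama (1970), a pattern in prices disappears once investors trade on it. Hasanhodzic, Lo, and Viola (2009, 2011), henceforth HLV, asked what becomes of this account when each investor sees only the last few returns. Their main theorem shows that trading can then work in the opposite direction: an investor who does as well as her memory permits may make the market \emph{more} profitable for an investor with a longer memory.

\subsection{Our Contribution}

We show that this already happens for a very plain reason: \emph{a trader with a short memory buys too early}. The observation yields a self-contained proof of the whole theorem (Claim~7 in HLV, 2009), for every pair $m<m'$.

\paragraph{The model and results:}
The returns of a good repeat a finite pattern. Each day, a memory-$m$ strategy looks at the last $m$ returns and buys, sells, or abstains. A trade scores $+1$ if it agrees with the sign of that day's return, $-1$ if it opposes it, and $0$ if the return is zero. Buying lowers the return by $1$, and selling raises it by $1$.

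Take the pattern $[0,0,0,2]$. To catch the spike, a trader must buy whenever all the returns she remembers are zero. With memory $1$ she starts two days early, and with memory $2$ one day early. Each early purchase turns a $0$ into a $-1$:
\[
[0,0,0,2]\ \xrightarrow{\ \text{memory }1\ }\ [0,-1,-1,1],
\qquad
[0,0,0,2]\ \xrightarrow{\ \text{memory }2\ }\ [0,0,-1,1].
\]
Memory $2$ scores $3$ on the first evolved pattern, but only $2$ on the second and $1$ on the original. Memory $1$ cannot score $3$ on the first evolved pattern, because it cannot tell when the run of $-1$'s is over. The general proof is this example with $m+m'$ zeros in place of three.

\subsection{More related work}

The model, the statements we reprove, and the only earlier proofs of them that we know are due to HLV. Our comparisons refer to their 2009 text. Their market for the main theorem combines $2m'-1$ random signs, four parities, and four marker magnitudes. Its analysis uses independence to determine where each kind of strategy can profit, and then shows that the low-memory strategy destroys a symmetry between two of the parities. HLV remark that the market can be made deterministic at the price of exponential length. Our market is deterministic and has length $m+m'+1$. As it has only one nonzero return, optimality on it is immediate. We do keep one elementary idea from their proof: two opposite returns that follow the same history contribute nothing in total.

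That agents with long memories can exploit correlations left by agents with short ones was observed earlier in the minority game, by Johnson, Hui, Zheng, and Hart (1999); see also Mitman, Choe, and Johnson (2005). Other computational treatments of market efficiency include Maymin (2010) and Weinberger (2026). These works concern different models, and we use no results from them.

\paragraph{Organization.}
Section~\ref{s-efficiency} recalls the definitions and, as a warm-up, reproves HLV's memory hierarchy. Section~\ref{s-evolution} proves the main theorem, and Section~\ref{s-conclusion} concludes.

\section{Market efficiency with bounded memory}\label{s-efficiency}

HLV allow the entries of a pattern to be arbitrary real random variables, and measure gain in expectation. Both of their claims assert that a suitable pattern exists, and our patterns will have constant entries. So we recall their definitions only in that case.

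\begin{definition}[Market and strategy]
A \emph{market pattern} $[X_1,\ldots,X_p]$ is a list of real \emph{returns}, extended to all integer times by $X_{i+p}=X_i$. For an integer $m\ge0$, any function from $\mathbb{R}^m$ to $\{-1,0,1\}$ is called a \emph{memory-$m$ strategy}.
\end{definition}

\begin{definition}[Gain and efficiency]
Over $[X_1,\ldots,X_p]$, a memory-$m$ strategy $s$ has \emph{gain}
\[
\sum_{i=1}^p \sign\bigl(s(X_{i-m},\ldots,X_{i-1})\cdot X_i\bigr),
\]
where $\sign(0)=0$. We call $s$ \emph{optimal} if it maximizes this sum among memory-$m$ strategies. We call the pattern \emph{efficient} for memory $m$ if the maximum is not positive.
\end{definition}

A zero return contributes $0$ to the sum, so \emph{the gain never exceeds the number of nonzero returns}.

Throughout, $x^k$ stands for $k$ consecutive copies of $x$, never for a power. HLV prove the following hierarchy (their Claim~5) with a random parity. It is not needed later, but it shows how runs of zeros can replace randomness.

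\begin{claim}
For each $m\ge 0$, some market pattern is efficient for memory $m$ and not for memory $m+1$.
\end{claim}

\begin{proof}
Take $[0^m,1,0^m,-1]$. Both nonzero returns are preceded by $0^m$, so for any memory-$m$ strategy their contributions cancel. The strategy $s(x_1,\ldots,x_{m+1})=-\sign(x_1)$ has gain $2$.
\end{proof}

\section{Market evolution}\label{s-evolution}

Strategies act on the market one after another. Each one makes its decisions on the pattern as it finds it, and these decisions are then subtracted from the returns.

\begin{definition}[Market evolution]
The pattern into which a memory-$m$ strategy $s$ \emph{evolves} $[X_1,\ldots,X_p]$ has $i$-th entry $X_i-s(X_{i-m},\ldots,X_{i-1})$, for $i=1,\ldots,p$.
\end{definition}

\subsection{High memory feeds off low memory}

In the proof, the low-memory strategy buys $m'$ days too early and leaves a run of $m'$ negative returns. Memory $m'$ can recognize the end of this run, and memory $m$ cannot. The high-memory strategy buys only $m$ days too early, so it leaves less to profit from.

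\begin{claim}[HLV's main theorem]\label{claim-main}
Let $0\le m<m'$. There exist a market pattern $P$ and optimal strategies $s_m$ and $s_{m'}$ over $P$, of memory $m$ and $m'$ respectively, with the following property. If $P_m$ and $P_{m'}$ are the patterns into which they evolve $P$, then the optimal memory-$m'$ gain over $P_m$ strictly exceeds each of:
\begin{itemize}
\item[(a)] the gain of $s_{m'}$ over $P$;
\item[(b)] the gain of every memory-$m$ strategy over $P_m$;
\item[(c)] the gain of every memory-$m'$ strategy over $P_{m'}$.
\end{itemize}
\end{claim}

\begin{proof}
Let
\[
P=[\,0^{m+m'},\,2\,].
\]
For $k\in\{m,m'\}$, let $s_k$ output $1$ on the input $0^k$, and $0$ otherwise. Over $P$ it abstains at the first $k$ positions and buys at all the others. Its gain is $1$, which is optimal because $P$ has one nonzero return. Subtracting its outputs gives
\[
P_m=[\,0^{m},\,(-1)^{m'},\,1\,],
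\qquad
P_{m'}=[\,0^{m'},\,(-1)^{m},\,1\,].
\]

\emph{Memory $m'$ gains $m'+1$ over $P_m$.} Output $1$ on the input $(-1)^{m'}$, and $-1$ otherwise. Since $(-1)^{m'}$ precedes the last return of $P_m$ and no other, all $m'+1$ nonzero returns are predicted correctly.

\emph{The other three gains are at most $m'$.} In (a) the gain is $1\le m'$. For (b), the last two returns of $P_m$ are $-1$ and $1$, and both are preceded by $(-1)^m$ because $m<m'$. Their contributions cancel, so the gain is at most $m'-1$. For (c), the pattern $P_{m'}$ has only $m+1\le m'$ nonzero returns.
\end{proof}

We close with two comments. First, HLV note that their strategies trade as little as an optimal strategy can, so that a small transaction cost singles them out. The same is true here. Every optimal memory-$k$ strategy over $P$ must output $1$ on $0^k$, and $s_k$ makes no other trade. Suppose now that each trade costs $\varepsilon$, where $0<\varepsilon<1/(m+m'+1)$. Gains are integers, and the total cost per pattern is less than $1$. Hence a memory-$k$ strategy that maximizes net gain over $P$ agrees with $s_k$ on every input that occurs in $P$, and the three strict inequalities also hold for net gains.

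Second, the proof relies on zero returns, on which a trade neither wins nor loses but still has an impact. This is part of HLV's model as they define it, and zero returns arise in their own bubble example.

\section{Conclusion}\label{s-conclusion}

In HLV's model, a single periodic spike is enough for high memory to feed off low memory. A trader who cannot count the days to the spike buys ahead of it, and her purchases form a pattern that she cannot fully exploit but a trader with more memory can. Our example has length $m+m'+1$, and we have not tried to minimize this. It would be interesting to know how large the high-memory trader's advantage can be on a pattern of a given length, and how long it can last under repeated evolution.

\section*{References}

\begin{description}
\item Fama, E., 1970, ``Efficient Capital Markets: A Review of Theory and Empirical Work'', \textit{Journal of Finance} 25, 383--417.

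\item Hasanhodzic, J., Lo, A. and E. Viola, 2009, ``A Computational View of Market Efficiency'', arXiv:0908.4580.

\item Hasanhodzic, J., Lo, A. and E. Viola, 2011, ``A Computational View of Market Efficiency'', \textit{Quantitative Finance} 11, 1043--1050.

\item Johnson, N., Hui, P., Zheng, D. and M. Hart, 1999, ``Enhanced Winnings in a Mixed-Ability Population Playing a Minority Game'', \textit{Journal of Physics A} 32, L427.

\item Maymin, P., 2010, ``Markets Are Efficient If and Only If P = NP'', arXiv:1002.2284.

\item Mitman, K., Choe, S. and N. Johnson, 2005, ``Competitive Advantage for Multiple-Memory Strategies in an Artificial Market'', arXiv:physics/0503031.

\item Samuelson, P., 1965, ``Proof that Properly Anticipated Prices Fluctuate Randomly'', \textit{Industrial Management Review} 6, 41--49.

\item Weinberger, E., 2026, ``Pragmatic Information, Computation, and the Efficient Market Hypothesis'', arXiv:2608.28803.
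\end{description}

\end{document}
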